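# Proving the Sudden Collapse of Subsystem Complexity by Propagating Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many local operations are needed to prepare the reduced state of an interval in a long chain evolved by a random brickwork circuit. For every local dimension, including qubits, there is a velocity $v$ such that an interval of length $\ell$, at a depth $T$ proportional to $\ell$, has complexity $\Theta(\ell T)$ when $T<(1-\varepsilon)\ell/2v$ and complexity zero when $T>(1+\varepsilon)\ell/2v$. The constants do not depend on $\varepsilon$, so the complexity falls discontinuously from order $\ell^2$. This was predicted by holography and left open by Haah and Stanford, whose lower bound decays to zero as the transition approaches. The proof injects weak independent noise at many gates and propagates it backwards through the circuit. The spectrum of the associated Hessian then shows that the interval remembers the noise until just before it thermalizes.

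## 1. Introduction

Under chaotic dynamics, the state of a small part of a quantum system first becomes harder to prepare and later becomes thermal, which at infinite temperature makes it trivial to prepare. There are two ways in which these regimes could be joined. The complexity could peak and decline gradually, or it could keep growing until thermalization and then vanish at once.

Recently Haah and Stanford (2025) posed this question for an interval of length $\ell$ in a random brickwork circuit of depth $T$. At large local dimension they proved that the complexity vanishes after $T=\ell/2$, and gave a lower bound of order $T(\ell-2T)$ before that time. As they point out, these results are consistent with both scenarios. They supported the discontinuous one with holographic and replica arguments. In this paper we prove that the collapse is discontinuous for every fixed local dimension.

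Our starting point is the Curvature Propagation method of Martens, Sutskever and Swersky (2012). That method injects independent noise at the nodes of a computational graph and sweeps it backwards into a single sum $S$. Cross terms cancel in expectation, and the second moment of $S$ is a Hessian. We use this relation in the other direction. A Hessian with many large eigenvalues forces $S$ to be widely spread, and small rotations can be injected into a Haar-random circuit without changing its distribution. It follows that the reduced state cannot be concentrated near the outputs of short circuits.

Weak noise suits the problem because its propagated form has order $\ell^2$ free parameters but lies in a space of operators of dimension only $e^{o(\ell)}$. An interval whose entropy is below the maximum by any fixed fraction has room to record all of it. To locate the moment at which this room runs out, we also prove that the interval thermalizes at a sharp time.

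## 2. Derivation of the result

In this section we state the theorem, describe the spectrum of the interval, and define the propagated noise. The lower bound is completed in Sections 4 and 5. Proofs not given in the text are in the appendix.

### 2.1. Setting and notation

Qudits of dimension $q\ge2$ occupy a segment of $\mathbb Z$ and start in the state $|0\rangle$. Layer $r$ applies independent Haar-random gates from $U(q^2)$ to the bonds $(x,x+1)$ with $x\equiv r \pmod 2$. An uncovered end site receives a Haar-random gate from $U(q)$. Let $\psi_T$ be the state after $T$ layers, $A$ an interval of $\ell$ sites, $\bar A$ its complement, and $\rho$ the reduced state on $A$.

We take the segment long enough to contain the past light cone of $A$. The law of $\rho$ is then the same as on the infinite line, or on any ring around which that cone does not wrap.

Following Haah and Stanford, the complexity $\mathcal C_\alpha(\rho)$ is the least number of two-qudit channels that turn a product of single-qudit density matrices into a state within trace distance $\alpha$ of $\rho$. Ancillas may be added and discarded freely. Our lower bound allows arbitrary channels on arbitrary pairs, and our upper bound uses only gates on neighbors.

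Limits are taken as $\ell\to\infty$ and $T/\ell\to t\in(0,\infty)$, with $q$, $\alpha$ and $t$ fixed. We write "whp" for "with probability tending to one". Put $\kappa=2q/(q^2+1)\le 4/5$.

**Theorem 2.1.** *For every $q\ge2$ there are constants $c_q>0$ and $v\in[\log_q(1/\kappa),\,1]$ such that, for all $\alpha\in(0,1)$ and $t>0$, the following hold whp.*

*(a) If $t<1/2v$, then $c_q\,\ell T\le \mathcal C_\alpha(\rho)\le 3\ell T$.*

*(b) If $t>1/2v$, then $\mathcal C_\alpha(\rho)=0$.*

Here $1/2v$ means $1/(2v)$. Since $c_q$ does not depend on $t$, the ratio $\mathcal C_\alpha/\ell^2$ jumps at $t=1/2v$. Since $v>1-\log_q2$, the collapse time tends to the predicted $\ell/2$ as $q$ grows. Also $v>0.32$ for all $q$, so $T<2\ell$ in case (a).

We do not compute $v$, the height of the jump, or its width beyond $o(\ell)$. We also do not treat the order of limits in which $q\to\infty$ first.

### 2.2. Computing second moments

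Let $\tau$ be the normalized trace, and let $M^\circ=M-\tau(M)I$. The Weyl (generalized Pauli) operators $P,Q,\dots$ form an orthonormal basis for the inner product $\tau(M^\dagger M')$. For a brickwork circuit $W$ of $w\ge1$ layers, define
$$p_w(P,Q)=\mathbb E\,|\tau(Q^\dagger WPW^\dagger)|^2 .$$
The law of $W$ is invariant under multiplication by Weyl operators on either side. Hence the amplitudes $\tau(Q^\dagger WPW^\dagger)$ for distinct pairs $(P,Q)$ are orthogonal in $L^2$. If $M,M'$ have Weyl coefficients $m_P,m'_Q$, then
$$\mathbb E\,|\tau(M'^\dagger WMW^\dagger)|^2=\sum_{P,Q}|m_P|^2|m'_Q|^2\,p_w(P,Q).\tag{1}$$

The matrix $p_w$ describes a Markov chain. Each gate leaves the identity alone and replaces any other Weyl operator on its sites by a uniformly random non-identity one. Each layer is therefore an orthogonal projection on functions of Weyl operators. The same description applies to $W^\dagger$.

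Let $u_R$ be the uniform distribution on Weyl operators supported in the set $R$. The uniform non-identity distribution on a bond $e$ is $(q^4u_e-u_\emptyset)/(q^4-1)$. So one layer maps the point mass at $P$ to
$$\sum_R c_Ru_R,\qquad \sum_R|c_R|\le 2^{|\operatorname{supp}P|},\tag{2}$$
where each $R$ is a union of gates meeting $\operatorname{supp}P$. A gate on $e$ fixes $u_e$ and $u_\emptyset$, and for $x\in e$ it acts by
$$u_{\{x\}}\mapsto \tfrac{q^2}{q^2+1}\,u_e+\tfrac1{q^2+1}\,u_\emptyset.\tag{3}$$

The vectors $f_R=q^{|R|}u_R$ satisfy $\langle f_R,f_{R'}\rangle=q^{-|R\triangle R'|}$. In terms of them, (3) gives
$$p_wf_R=\mathbb E\big[\kappa^Nf_{\Omega_w}\big].\tag{4}$$
Here $\Omega_0=R$. Each gate with exactly one site in the current set either adds the other site or removes that one, with probability $1/2$ each, and $N$ counts these moves.

A *wall* is a bond with exactly one end in the set. The number of walls never increases, and every wall meets a gate in every layer after the first. Thus
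$$N\ge(w-1)\cdot\#\{\text{walls of }\Omega_w\},\qquad N\ge|\Omega_w\triangle R|.\tag{5}$$

**Lemma 2.2.** *Assume that the light cones involved avoid the ends of the chain.*

*(a) If the functions $x,y$ vanish at $I$, then $|\langle y,p_wx\rangle|\le\kappa^{w-1}\|x\|_2\|y\|_2$.*

*(b) If $P\ne I$ is supported in an interval $J$ and $w>30|J|$, then $p_w(P,\cdot)$ is within $3\cdot2^{-|J|}$, in the $1$-norm, of a linear combination of the $u_R$ with $R\supseteq J$.*

### 2.3. The spectrum of the interval

Given a circuit $U$ of $w$ layers and a bond $e$, let $D_e$ consist of the gates on $e$ and all gates in their past. It acts within the $2w$ sites nearest $e$, and
$$U=(U_{\rm left}\otimes U_{\rm right})\,D_e .\tag{6}$$

Set $a=\lfloor\min(\ell,T)/1000\rfloor$ and $h=101a$, and let $J$ be the middle $3a$ sites of $A$. Apply (6) to the last $h$ layers at the two boundary bonds of $A$, obtaining $D_1$ and $D_2$. Then
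$$\psi_T=(V_A\otimes V_{\bar A})\,\phi,\qquad \phi=D_1D_2\,\psi_{T-h},$$
for unitaries $V_A$ and $V_{\bar A}$. We write $\phi_Y$ for the reduced state of $\phi$ on $Y$. Define $X_Y=-\log_q\lambda$ by drawing the circuit and then drawing an eigenvalue $\lambda$ of $\phi_Y$ with probability $\lambda$.

**Theorem 2.3.** *There is $v\in[\log_q(1/\kappa),1]$, depending only on $q$, such that for every $\varepsilon>0$:*

*(a) $X_A\le 2vT+\varepsilon\ell$ whp.*

*(b) $X_Y\ge\min(|Y|,2vT)-\varepsilon\ell$ whp, for $Y=A$ and for $Y=A\setminus J$.*

*(c) If $t>1/2v$, then $\mathbb E\|\rho-q^{-\ell}I\|_1\to0$.*

The maximally mixed state is a product state, so part (c) proves Theorem 2.1(b).

### 2.4. The $S$ operators

Put
$$B=\lfloor\ell^{1/3}\rfloor,\qquad d=\lfloor a/(2B)\rfloor,\qquad m=ad,\qquad \eta=B^{-1/3}.$$
Among the last $a$ layers, mark $B$ *windows* of $d$ consecutive layers, with $d$ layers between successive windows. Let $Z=\operatorname{diag}(1,-1,1,\dots)$, so that $Z^2=I$ and $0\le\tau(Z)\le1/3$.

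Just before each layer of each window, apply a rotation $e^{i\theta_jZ}$ to every site in the middle third of $J$. There are $m$ angles per window. They are independent $\mathcal N(0,\eta^2/m)$ variables, independent of the gates. Each rotation can be absorbed into the next Haar gate, so the resulting state $\rho(\theta)$ **has the same law as $\rho$**.

Let $H_j$ be the $j$-th copy of $Z$, propagated backwards to time $T-a$. It is Hermitian, is supported in $J$, and squares to $I$. For window $b$ define
$$E_b=\prod_{j\in b}e^{i\theta_jH_j},\qquad S_b=\sum_{j\in b}\theta_jH_j,\qquad \hat E_b=e^{-\eta^2/2}(I+iS_b),$$
where the product is time ordered. Let $E=E_B\cdots E_1$ and $\hat E=\hat E_B\cdots\hat E_1$.

Let $\Gamma$ be the $100a$ layers from time $T-h$ to time $T-a$. The past light cone of $J$ through $\Gamma$ lies in $A$ and avoids the supports of $D_1$ and $D_2$. The noisy circuit therefore produces
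$$(V_A\otimes V_{\bar A})\,\Gamma^\dagger E\,\Gamma\,\phi,\tag{7}$$
and the operators $\Gamma^\dagger H_j\Gamma$ depend only on gates that are independent of $\phi$.

### 2.5. Properties of the $S$ operators with Gaussian inputs

The total noise variance $B\eta^2$ tends to infinity, so $E$ is not a small perturbation of $I$. However $B\eta^4\to0$, and this is enough to linearize each window separately.

**Lemma 2.4.** *For any choice of gates, $\mathbb E_\theta\,(E-\hat E)^\dagger(E-\hat E)\preceq\frac12B\eta^4\,I$.*

## 3. A simpler argument?

One might hope to derive the jump from entropies and second moments alone. Clifford circuits show why more is needed. The proof of Theorem 2.3 applies unchanged to uniformly random two-qubit Clifford gates, with some velocity $v'$. Before thermalization, $\rho$ is then a stabilizer state with $y=\ell-2v'T+o(\ell)$ generators. Gaussian elimination prepares it with $O(\ell y)$ gates, so its complexity divided by $\ell^2$ tends to zero as the transition approaches. The feature of Haar gates that we use beyond second moments is their invariance under small rotations.

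One might also use a single window, with $\eta$ a small constant. Counting would then give a bound of order $\ell^2/\log\ell$, which vanishes on the scale at which the jump is measured. The $B$ windows recover this logarithm.

## 4. Covariance analysis

Let $G_b=\big(\tau(H_j^\circ H_k^\circ)\big)_{j,k\in b}$. This is the Hessian of $1-|\tau(E_b)|$ at $\theta=0$. Up to the factor $\eta^2/m$, it has the same nonzero eigenvalues as the covariance of $S_b^\circ$. Let $G=\bigoplus_bG_b$.

**Lemma 4.1.** *Whp, $G$ has at least $Bm/800$ eigenvalues that are at least $1/2$.*

Next we show that $\bar A$ cannot detect the linearized noise. Put $H_0=I$. For a tuple $\mathbf j=(j_1,\dots,j_B)$, where each $j_b$ is either $0$ or an index in window $b$, put $H_{\mathbf j}=H_{j_B}\cdots H_{j_1}$.

**Lemma 4.2.** *Let $t<1/2v$ and $\delta>0$. Whp there is a vector $\tilde\phi$ with $\|\tilde\phi\|\le1$ and $\|\phi-\tilde\phi\|\le\delta$ such that*
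$$\sum_{\mathbf j,\mathbf k}\Big\|\operatorname{tr}_A\!\big(\Gamma^\dagger H_{\mathbf k}^\dagger H_{\mathbf j}\Gamma\,\tilde\phi\tilde\phi^\dagger\big)-\prod_b\tau(H_{k_b}H_{j_b})\,\tilde\phi_{\bar A}\Big\|_1\le\delta .$$

The distance from $t$ to $1/2v$ enters the lower bound only through this lemma, where it affects only how large $\ell$ must be. Together with Lemma 2.4, it bounds the fidelity $F(\sigma,\sigma')=\|\sqrt\sigma\sqrt{\sigma'}\|_1$ in terms of the Hessian.

**Theorem 4.3.** *Let $t<1/2v$ and $0<\delta\le1/4$. Whp over the gates, there is a set $\Theta$ of Gaussian measure $1-o(1)$ such that, for all $\theta,\theta'\in\Theta$,*
$$F\big(\rho(\theta),\rho(\theta')\big)\le\exp\!\Big(1-\tfrac18(\theta-\theta')^\top G\,(\theta-\theta')\Big)+6\delta .$$

## 5. Hardness of approximate preparation

We now show that no short list of states can approximate $\rho$, and then apply this to a list of the outputs of small circuits.

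**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $t<1/2v$ and $\alpha<1$. For any deterministic list of at most $\ell^{\,c\ell T}$ states on $A$, whp $\rho$ is at trace distance more than $\alpha$ from all of them.*

The idea is that all noise vectors that bring $\rho(\theta)$ near a given state lie in a few ellipsoids of very small Gaussian measure. The following lemma makes this precise.

**Lemma 5.2.** *Under the same assumptions, the law of $\rho$ dominates a measure of mass $1-o(1)$ that gives mass at most $\ell^{-a^2/10^5}$ to every trace-distance ball of radius $\alpha$.*

*Proof.* Put $F_0=1-\alpha$ and $\delta=F_0^2/24$. Take the law of $\rho(\theta)$ restricted to the event that the conclusions of Lemma 4.1 and Theorem 4.3 hold and $\theta\in\Theta$.

Fix such gates and a state $\sigma$. Let $\Theta_\sigma$ be the set of $\theta\in\Theta$ for which $\rho(\theta)$ is within $\alpha$ of $\sigma$. By the Fuchs–van de Graaf inequality and Uhlmann's theorem, each such state has a purification whose overlap with a fixed purification of $\sigma$ is at least $F_0$.

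Suppose that $y$ of these states have pairwise fidelity at most $F_0^2/2$. The Gram matrix of their purifications has norm at least $yF_0^2$ and at most $1+yF_0^2/2$. Hence $y\le2/F_0^2$. Choose a maximal such family. By Theorem 4.3, every $\theta\in\Theta_\sigma$ satisfies
$$(\theta-\theta')^\top G(\theta-\theta')\le r^2,\qquad r^2=8\big(1+\ln(4/F_0^2)\big),$$
for some member $\theta'$ of the family.

Let $k=\lceil Bm/800\rceil$, and project onto $k$ eigenvectors of $G$ with eigenvalues at least $1/2$. Each of these ellipsoids projects into a ball of radius $\sqrt2\,r$, of volume at most $(4\pi er^2/k)^{k/2}$. The projected Gaussian has density at most $(2\pi\eta^2/m)^{-k/2}$. Therefore, for large $\ell$,
$$\Pr(\theta\in\Theta_\sigma)\le\frac2{F_0^2}\Big(\frac{2er^2m}{k\eta^2}\Big)^{k/2}\le\frac2{F_0^2}\Big(\frac{1600\,er^2}{B^{1/3}}\Big)^{k/2}\le\ell^{-k/20}.$$
Finally $Bm\ge a^2/3$, so $k/20\ge a^2/10^5$. ∎

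*Proof of Theorem 5.1.* If $t\ge1/10$, then $\min(\ell,T)^2\ge\ell T/11$ for large $\ell$. Lemma 5.2 and a union bound give the result.

If $t<1/10$, choose $\lfloor\ell/(6T)\rfloor$ subintervals of $A$ of length $3T$, separated by $3T$ sites. Their past light cones are disjoint, so their reduced states are independent. Lemma 5.2 applies to each, because $1/3<1/2v$. Their number is bounded, so the product of the resulting measures has mass $1-o(1)$.

A state within $\alpha$ of $\rho$ is within $\alpha$ on every subinterval. For a fixed state, the latter event has product measure at most $\ell^{-c'\ell T}$, with $c'>0$ absolute. A union bound again finishes the proof. ∎

*Proof of Theorem 2.1(a).* The past light cone of $A$ contains at most $T(\ell+2T+2)/2\le3\ell T$ gates, which gives the upper bound.

A preparation with $N_0$ channels involves at most $\ell+2N_0$ qudits. Put $\beta=(1-\alpha)/2$. Discretize each initial state in trace norm, and each channel in diamond norm, to accuracy $\beta/(\ell+3N_0)$. These objects range over bounded sets whose dimension depends only on $q$. Including the choices of wiring and output qudits, we obtain a list of at most
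$$\big((\ell+N_0)/\beta\big)^{C_q(\ell+N_0)}$$
states that approximates every such preparation to within $\beta$.

Take $N_0=\lceil c_q\ell T\rceil$ with $c_q$ small in terms of $c/C_q$. For large $\ell$ the list has at most $\ell^{\,c\ell T}$ members. Now apply Theorem 5.1 with $\alpha+\beta<1$ in place of $\alpha$. ∎

## 6. Related work

Haah and Stanford (2025) is the closest work. Their mutual information argument gives $T(\ell-2T)\le5\alpha\ell^2+4\,\mathcal C_\alpha$ for nearest-neighbor channels as $q\to\infty$. Their holographic discussion also proposes counting the states produced by inserting light operators. Our noise is a rigorous counterpart of that proposal. Fan, Hunter-Jones, Karch and Mittal (2025) studied the same transition concurrently. Fan et al. (2026) treat unions of intervals, and obtain growth and collapse times of the same order. Theorem 2.1 makes these two times agree to leading order and keeps the complexity of order $\ell^2$ up to the collapse.

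For a whole system, linear growth of complexity was conjectured by Brown and Susskind (2018). It was proved for exact complexity by Haferkamp et al. (2022), and for constant error, up to polynomial factors in the system size, by Chen et al. (2024). Li (2026) obtained a constant-error bound within a logarithm of the circuit size, by a more direct route than unitary designs. These results concern unitaries and pure states, for which there is no such collapse.

The wall calculus of Section 2.2 is standard; see Nahum, Vijay and Haah (2018). The profile $\min(\ell,2vT)$ is the prediction of the entanglement membrane picture (Jonay, Huse and Nahum, 2018). We prove it because we need it for the whole spectrum at fixed $q$, and purity calculations alone do not supply this. Our proof borrows Schumacher compression, and the device of splitting an operator into terms that are smoothed separately (Colomer and Winter, 2024). Lemma 4.2 is an approximate Knill–Laflamme condition. The relevance of small code spaces to entanglement wedges was emphasized by Hayden and Penington (2019).

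## Appendix A. Proof of Lemma 2.2

**(a)** Let $\Lambda_1,\Lambda_2$ be the projections for the two kinds of layer, on a chain of $n$ sites. Both fix $\mathcal V=\operatorname{span}\{f_\emptyset,f_{\rm all}\}$, and their ranges are spanned by vectors $f_R$. By (4) and (5), $(\Lambda_2\Lambda_1)^jf_R$ is within $\kappa^{2j-1}$ of $\mathcal V$.

On $\mathcal V^\perp$, therefore, the spectral radius of $\Lambda_2\Lambda_1$ is at most $\kappa^2$. This radius equals $\|\Lambda_1\Lambda_2\Lambda_1\|=\|\Lambda_2\Lambda_1\|^2$. Since the $\Lambda_i$ are idempotent, $\|p_w\|\le\kappa^{w-1}$ on $\mathcal V^\perp$.

The contribution of $\mathcal V$ to $\langle y,p_wx\rangle$ has modulus $|\sum x||\sum y|/(q^{2n}-1)$. Lengthening the chain leaves $\langle y,p_wx\rangle$ unchanged and sends this contribution to zero.

**(b)** After the first layer we have the expansion (2). By (3), each $u_R$ then evolves into the mean of $u_{R'}$ for a random set $R'$. We can generate $R'$ as follows. At each gate, both sites take the OR of their two membership bits with probability $(q^2-1)/(q^2+1)$. Otherwise both take the left bit or both take the right bit, with probability $1/(q^2+1)$ each.

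These rules commute with unions. So $R'$ is the union of the sets descended from the at most $|J|$ gates in $R$. Each of these sets is an interval until it becomes empty, and its endpoints step outwards with probability at least $4/5$. Extend the endpoint walks independently after extinction.

A surviving interval contains $J$ unless one of its walks has net outward displacement less than $|J|$ after at least $30|J|$ steps. By Hoeffding's inequality this has probability at most $e^{-4|J|}$ per walk. The terms with $R'\neq\emptyset$ and $R'\not\supseteq J$ thus have total $1$-norm at most $2^{|J|}\cdot2|J|e^{-4|J|}\le2^{-|J|}$.

It remains to bound the coefficient of $u_\emptyset$. We have $p_w(P,I)=0$, and the terms with $R'\supseteq J$ contribute at most $2^{|J|}q^{-2|J|}\le2^{-|J|}$ at $I$. So that coefficient has modulus at most $2\cdot2^{-|J|}$. ∎

## Appendix B. Proof of Theorem 2.3

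### B.1. The cost of a cut

View an operator $W$ as a vector on its input and output qudits, with squared norm $\tau(W^\dagger W)$. A *cut* $(R,R')$ separates the inputs in $R$ and the outputs in $R'$ from the rest. If $\lambda_i$ are the squared Schmidt coefficients, expanding the purity in the Weyl basis gives
$$\sum_{\operatorname{supp}P\subseteq R,\ \operatorname{supp}Q\subseteq R'}|\tau(Q^\dagger WPW^\dagger)|^2=q^{|R|+|R'|}\sum_i\lambda_i^2.\tag{8}$$

A *slab* is a random brickwork circuit $U$ of $w$ layers. The *cost* of a cut is $X=-\log_q\lambda_i$, where $U$ is random and $i$ is drawn with probability $\lambda_i$. By (4) and (8),
$$\mathbb E\,q^{-X}=\mathbb E\big[\kappa^Nq^{-|\Omega_w\triangle R'|}\big].\tag{9}$$
We use four elementary facts.

1. At most $q^x$ Schmidt terms have cost at most $x$. The expected sum of the $\lfloor q^x\rfloor$ largest $\lambda_i$ is at most $\Pr(X\le x+y)+q^{-y}$. For each $U$, that sum bounds the squared overlap of $U$ with any unit vector of Schmidt rank at most $q^x$.
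2. Schmidt rank is submultiplicative under composition along matching cuts. Moving one qudit across a cut changes it by a factor of at most $q$.
3. Let $\tilde U,\tilde U'$ retain the Schmidt terms of $U$ whose costs lie in two prescribed sets, and let $p$ be the probability that $X$ lies in both. Then $\mathbb E\,\tilde U^\dagger\tilde U'=\mathbb E\,\tilde U\tilde U'^\dagger=pI$. Indeed, truncation commutes with multiplication by Weyl operators, so both means commute with all Weyl operators.
4. Suppose the $2w$ sites nearest a bond $e$ lie all inside or all outside $R$. Then $D_e$ in (6) does not affect the Schmidt coefficients, and $X$ is the sum of the costs of $U_{\rm left}$ and $U_{\rm right}$. In particular, if $R$ and $R'$ agree and are constant on the last $2w$ sites at each end, lengthening the chain does not change the law of $X$.

Let $X_w$ be the cost of the straight cut $(L,L)$, where $L$ is a half-line. Its rank is at most $q^{w+1}$. Shifting $L$ by a site, or adding a layer, changes the mean entropy $\mathbb EX_w$ by at most $2$. Define
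$$v=\liminf_{w\to\infty}\mathbb EX_w/w.$$
Then $v\le1$. Equations (5) and (9), with Jensen's inequality, give $v\ge\log_q(1/\kappa)$.

**Lemma B.1.** *Fix $\varepsilon,M>0$ and let $w\to\infty$.*

*(a) There is an operator $\tilde U$ of rank at most $q^{(v+\varepsilon)w}$ across the straight cut with $\mathbb E(U-\tilde U)^\dagger(U-\tilde U)=o(1)I$. Moreover $X_w/w\to v$ in probability.*

*(b) Uniformly over cuts with $|R\triangle L|,|R'\triangle L|\le Mw$, we have $\Pr(X\le(v-\varepsilon)w)\to0$.*

*Proof.* (a) Fix an even $w_0$ with $\mathbb EX_{w_0}+1+\log_q(w_0+2)\le(v+\varepsilon/2)w_0$. Split $U$ into $k=\lfloor w/w_0\rfloor$ independent slabs and a remainder. Split each slab according to $j=\min(\lfloor X\rfloor,w_0+1)$. The piece labelled $j$ has rank at most $q^{j+1}$.

Expand the product, and keep the label sequences with $\sum j_i\le k(\mathbb EX_{w_0}+\varepsilon w_0/4)$. There are at most $(w_0+2)^k$ sequences, so the total rank is at most $q^{(v+3\varepsilon/4)w+w_0+1}$. By fact 3, the discarded part has second moment $I$ times the probability that $k$ independent labels exceed this threshold. That probability tends to zero by the law of large numbers.

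By fact 1, and the tail bound $\Pr(X_w>w+1+y)\le q^{-y}$, we get $\mathbb E(X_w/w-v)_+\to0$. The definition of $v$ then forces $\mathbb E(v-X_w/w)_+\to0$.

(b) Suppose $p=\Pr(X\le(v-\varepsilon)w)$ stays bounded below along a sequence of cuts. Let $\tilde U$ retain the terms with these costs. Fix an even $k>4M/\varepsilon$, take independent copies on a long enough chain, and set
$$U_*=U_k^\dagger U_{k-1}\cdots U_2^\dagger U_1,\qquad \tilde U_*=\tilde U_k^\dagger\tilde U_{k-1}\cdots\tilde U_2^\dagger\tilde U_1 .$$
Adjacent Haar layers of equal parity merge, so $U_*$ is a slab of depth $k(w-1)+1$. The cuts alternate between $(R,R')$ and $(R',R)$. By fact 2, the rank of $\tilde U_*$ across the straight cut is at most $q^{k(v-\varepsilon)w+2Mw}\le q^{(v-\varepsilon/2)kw}$.

Fact 3 gives $\mathbb E\,\tau(U_*^\dagger\tilde U_*)=\mathbb E\,\tau(\tilde U_*^\dagger\tilde U_*)=p^k$. By Cauchy–Schwarz and fact 1, the $q^{(v-\varepsilon/2)kw}$ largest Schmidt weights of $U_*$ have expected sum at least $p^k$. This contradicts (a). ∎

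**Lemma B.2.** *For every $\varepsilon>0$ there is $M_0$ such that the following holds for every fixed $M$. Uniformly over $R,R'$ inside an interval of $Mw$ sites far from the ends of the chain, with $|R'|\ge M_0w$, we have $\Pr(X\le(2v-3\varepsilon)w)\to0$.*

*Proof.* Suppose first that some interval of $2w$ sites has fewer than $\varepsilon w$ sites outside $R$. Add those sites to $R$, which changes ranks by a factor of at most $q^{\varepsilon w}$. Apply fact 4 at the middle bond $e$.

The cost of $U_{\rm left}$ is the cost of the whole slab for the cut obtained by adding every site to the right of $e$ to both sets. Lemma B.1(b) applies to that cut, and likewise on the other side. The two costs sum to at least $(2v-\varepsilon)w$ whp, and fact 1 gives the claim for the original cut.

Now suppose there is no such interval. Choose an integer $M_1$ with $\kappa^{M_1}\le q^{-3}$, and put $M_0=3M_1+2M_1/\varepsilon$. We claim that $N+|\Omega_w\triangle R'|\ge M_1w$ on every trajectory in (9).

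If not, then by (5) the set $\Omega_w$ consists of at most $M_1$ intervals, and it has at least $(M_0-M_1)w$ sites. It therefore contains at least $(M_0-3M_1)/2=M_1/\varepsilon$ disjoint intervals of $2w$ sites. Each has at least $\varepsilon w$ sites outside $R$, so $N\ge M_1w$, a contradiction.

Since $1/q\le\kappa$, equation (9) gives $\mathbb Eq^{-X}\le q^{-3w}$. Hence $\Pr(X\le2w)\le q^{-w}$. ∎

### B.2. Joining slabs

Divide a chain of $n$ sites into $K$ intervals, called *blocks*, of at most $s$ sites each. For a union of blocks $R$, let $\mathcal W_R$ be the set of Weyl operators that are non-identity on exactly the blocks of $R$.

**Lemma B.3.** *Let $g\ge3$, and let $y$ be an integer with $2^n\kappa^{(g-2)y}\le q^{-2n}$. For $P\in\mathcal W_R$ and $Q\in\mathcal W_{R'}$,*
$$p_g(P,Q)\le3\cdot4^K\,q^{2sy}\,q^{-|R|-|R'|}.$$

*Proof.* Expand $p_g(P,\cdot)$ using (2) for the first layer and (4) for the rest. By (5), the sets $\Omega$ with more than $y$ walls contribute at most $q^{-2n}$ pointwise. Let $\Phi$ be the remaining function, restricted to $\mathcal W_{R'}$.

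The set $\mathcal W_{R'}$ is a product over the blocks of $R'$. On it, $f_\Omega$ depends only on the blocks with a wall of $\Omega$ in their interior. So $\Phi$ lies in the span of functions that each depend on at most $y$ blocks. This space has dimension $D\le2^Kq^{2sy}$ and is invariant under a transitive group of permutations of $\mathcal W_{R'}$.

Its reproducing kernel for the uniform probability measure therefore has diagonal $D$, and all its entries have modulus at most $D$. Since $p_g(P,\cdot)$ sums to one,
$$\max|\Phi|\le D\operatorname{avg}|\Phi|\le D\big(|\mathcal W_{R'}|^{-1}+q^{-2n}\big).$$
Using $|\mathcal W_{R'}|\ge2^{-K}q^{2|R'|}$, we get $p_g(P,Q)\le3\cdot4^Kq^{2sy}q^{-2|R'|}$. Time reversal gives the same bound with $R$ in place of $R'$. Take the geometric mean. ∎

### B.3. Completing the proof

For part (a), apply Lemma B.1(a) to the whole circuit at each boundary bond of $A$. Each half of $\bar A$ then carries a projector of rank at most $q^{(v+\varepsilon)T}$ with expected weight $1-o(1)$ in $\psi_T$. Their product also has expected weight $1-o(1)$. Since $\varepsilon$ is arbitrary, the estimate in fact 1 gives (a).

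For (b) and (c) we will show that, for every $\varepsilon>0$,
$$\phi_Y=q^{-|Y|}I+\Xi+\Xi',\qquad \mathbb E\operatorname{tr}\Xi^\dagger\Xi\le q^{-2vT+\varepsilon\ell},\qquad\mathbb E\|\Xi'\|_1\to0.\tag{10}$$
Part (c) then follows from $\|\Xi\|_1^2\le q^\ell\operatorname{tr}\Xi^\dagger\Xi$. For (b), a projector of rank at most $r$ has weight at most $rq^{-|Y|}+(r\operatorname{tr}\Xi^\dagger\Xi)^{1/2}+\|\Xi'\|_1$. This tends to zero in mean for $r=q^{\min(|Y|,2vT)-2\varepsilon\ell}$.

*Parameters.* Place $A$ in the middle of a chain of $n=\ell+20T$ sites. Choose a small $\varepsilon_1>0$, take $M_0$ from Lemma B.2 for $\varepsilon_1$, and choose $M_2$ with $q^{M_0}\kappa^{M_2}\le1/2$. Put $w=\lfloor\beta_1\ell\rfloor$, $g=\lfloor\beta_2\ell\rfloor$ and $s=\lfloor\beta_3\ell\rfloor$. The constants $\varepsilon_1,\beta_1,\beta_2,\beta_3$ are chosen in this order, each small in terms of its predecessors.

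Divide the first $T-h$ layers into an initial part of between $M_2w$ and $(M_2+2)w$ layers, followed by $k+1$ *gaps* of $g$ layers alternating with $k$ slabs of $w$ layers. Regard $D_1D_2$ as slab $k+1$. The numbers $k$, $K=\lceil n/s\rceil$ and the least admissible $y$ in Lemma B.3 stay bounded as $\ell\to\infty$. Neither $k$ nor $y$ depends on $\beta_3$.

*Step 1: discarding small supports.* Let $\mathcal P_R$ project operators onto the span of $\mathcal W_R$. It is a product, over blocks, of completely depolarizing channels and their complements. So it increases trace norms by a factor of at most $2^K$. Let $\mathcal P=\sum_{|R|\ge M_0w}\mathcal P_R$.

Let $\sigma$ be the density matrix of the chain at a time $r\ge M_2w$. The initial state is a pure product, so (4) gives $\mathbb E\operatorname{tr}\sigma_R^2=\mathbb E\kappa^N$. Evaluating (4) at $I$ shows that trajectories ending at $\emptyset$ contribute at most $q^{-|R|}$. By complementation, those ending at the whole chain contribute at most $q^{|R|-n}$. The rest contribute at most $\kappa^{r-1}$. Thus for $|R|<M_0w$,
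$$\mathbb E\|\sigma_R-q^{-|R|}I\|_1^2\le q^{|R|}\,\mathbb E\operatorname{tr}\sigma_R^2-1\le q^{|R|}\kappa^{r-1}+q^{2|R|-n}\to0.$$
Hence $\mathbb E\|\mathcal P\sigma-(\sigma-q^{-n}I)\|_1\to0$. By induction, inserting $\mathcal P$ after each of the first $k$ slabs produces $\phi\phi^\dagger-q^{-n}I$, up to $o(1)$ in expected trace norm.

*Step 2: expanding into paths.* Expand each $\mathcal P$ into its terms $\mathcal P_{R_i}$. Also insert $\sum\mathcal P_{R_0}$ after the initial part and $\sum\mathcal P_{R_i'}$ just before slab $i$. The marginal on $Y$ becomes a sum of boundedly many terms. They are indexed by paths $R_0,R_1',R_1,\dots,R_k,R_{k+1}'$, with $|R_i|\ge M_0w$ for $1\le i\le k$.

A term vanishes if one of its blocks misses the past light cone of $A$. So all the remaining sets are far from the ends of the chain.

*Step 3: truncating along a path.* Fix a path. For $i\le k$, replace slab $U_i$ by its truncation $\tilde U_i$ to costs at least $(2v-3\varepsilon_1)w$ across the cut $(R_i',R_i)$.

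Truncate each of $D_1,D_2$ to costs at least $(v-\varepsilon_1)h$, across the cut $(R'_{k+1},Y)$ restricted to its support. By (6), that cost equals the cost of a full slab of $h$ layers, for a cut whose output set is a half-line and whose input set differs from it on at most $2h$ sites.

Lemmas B.1(b) and B.2, with fact 3, give $\mathbb E(U-\tilde U)^\dagger(U-\tilde U)=o(1)I$ and $\mathbb E\tilde U^\dagger\tilde U\preceq I$ in every case. For $D_1,D_2$ this uses that their first layers cover their supports. For any operator $M$ independent of $U$, the singular value decomposition of $M$ now gives
$$\mathbb E\|\tilde UM\tilde U^\dagger\|_1\le\|M\|_1,\qquad\mathbb E\|UMU^\dagger-\tilde UM\tilde U^\dagger\|_1\le o(1)\|M\|_1 .$$
Making the replacements one at a time changes the path's term by $o(1)$ in expected trace norm. Let $\Xi$ be the sum of the truncated terms.

*Step 4: the second moment.* Let $\xi$ be one truncated term. Then $q^{|Y|}\operatorname{tr}\xi^\dagger\xi=\sum_Q|\operatorname{tr}Q^\dagger\xi|^2$, where $Q$ ranges over Weyl operators on $Y$. Expand each coefficient over sequences of intermediate Weyl operators. Every intermediate operator is an input or output of a gap, so all cross terms vanish in expectation.

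Bound each gap's factor uniformly by Lemma B.3. The remaining sums then separate:

- The initial state contributes at most $q^{|R_0|}$.
- Gap $i$ contributes at most $3\cdot4^Kq^{2sy}q^{-|R_{i-1}|-|R_i'|}$.
- Slab $i\le k$ contributes at most $q^{|R_i'|+|R_i|-(2v-3\varepsilon_1)w}$, by (8).
- The last slab contributes at most $q^{|R_{k+1}'|+|Y|-2(v-\varepsilon_1)h}$, again by (8).

The sizes of the sets cancel, leaving
$$\mathbb E\operatorname{tr}\xi^\dagger\xi\le\big(3\cdot4^Kq^{2sy}\big)^{k+1}\,q^{-(2v-3\varepsilon_1)(kw+h)}.$$
We have $kw+h\ge T-(M_2+2)w-(k+1)g$. With the stated order of choices, the right side is at most $q^{-2vT+\varepsilon\ell/2}$ for large $\ell$. There are boundedly many paths, so (10) follows. ∎

## Appendix C. Proofs for the propagated noise

**Proof of Lemma 2.4.** Since $e^{i\theta H_j}=\cos\theta\,I+i\sin\theta\,H_j$, Gaussian integration gives
$$\mathbb E_\theta E_b=e^{-\eta^2/2}I,\qquad\mathbb E_\theta[\theta_jE_b]=i\frac{\eta^2}m e^{-\eta^2/2}H_j,\qquad\mathbb E_\theta S_b^2=\eta^2I .$$
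Hence $\hat E_b^\dagger E_b$, $E_b^\dagger\hat E_b$ and $\hat E_b^\dagger\hat E_b$ all have mean $\zeta I$, where $\zeta=e^{-\eta^2}(1+\eta^2)\ge1-\eta^4/2$. Averaging over the windows one at a time, starting with the last, gives $\mathbb E_\theta(E-\hat E)^\dagger(E-\hat E)=(1-\zeta^B)I$. ∎

**Proof of Lemma 4.1.** The matrix $G_b$ depends only on the layers of window $b$, so these matrices are independent. Its diagonal entries lie in $[8/9,1]$, and its entries between different sites in one layer vanish.

Consider two noise layers separated by $w$ layers of gates. By (1), the expected sum of the squared entries between them is $\langle x,p_wx\rangle$. Here $x$ lists the squared moduli of the Weyl coefficients of $Z^\circ$ at the $a$ sites, so $\|x\|_2^2\le a$. Lemma 2.2(a) gives
$$\mathbb E\operatorname{tr}G_b^2\le m\big(1+2/(1-\kappa)\big)\le11m.$$
By Markov's inequality and independence, whp at least $B/4$ windows have $\operatorname{tr}G_b^2\le22m$.

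In such a window, the eigenvalues that are at least $1/2$ sum to at least $8m/9-m/2\ge m/3$. By Cauchy–Schwarz there are at least $m/198$ of them. ∎

**Proof of Lemma 4.2.** *Smoothing.* Put $Y=A\setminus J$ and fix a small $\varepsilon>0$. Let $\Pi_{\bar A}$ project onto the eigenvalues of $\phi_{\bar A}$ between $q^{-2vT-\varepsilon\ell}$ and $q^{-2vT+\varepsilon\ell}$. Let $\Pi_Y$ project onto the eigenvalues of $\phi_Y$ that are at most $q^{-\min(|Y|,2vT)+\varepsilon\ell}$. Set $\tilde\phi=\Pi_Y\Pi_{\bar A}\phi$ and $\omega=\tilde\phi_A$.

By Theorem 2.3, $\|\phi-\tilde\phi\|\le\delta$ whp. A projection on one region can only decrease the marginal on a disjoint region. Therefore
$$\operatorname{rank}\omega\le q^{2vT+\varepsilon\ell},\qquad\operatorname{tr}\omega^2\le q^{-2vT+\varepsilon\ell},\qquad\operatorname{tr}\omega_Y^2\le q^{-\min(|Y|,2vT)+\varepsilon\ell}.\tag{11}$$
Fix $\mathbf j,\mathbf k$ and put $M=H_{\mathbf k}^\dagger H_{\mathbf j}$, a unitary supported in $J$.

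*The traceless part.* Condition on $M$ and $\phi$, which leaves the relevant gates of $\Gamma$ Haar distributed. Put $O=\Gamma^\dagger M^\circ\Gamma$. The Schmidt decomposition of $\tilde\phi$ gives
$$\|\operatorname{tr}_A(O\tilde\phi\tilde\phi^\dagger)\|_1^2\le\operatorname{rank}\omega\cdot\operatorname{tr}(O\omega O^\dagger\omega).$$
The Weyl coefficients of $O$ are orthogonal in $L^2$. Their second moments $\nu(Q)$ form a mixture, of total mass at most one, of the distributions in Lemma 2.2(b). Writing $QPQ^\dagger=\chi(P,Q)P$, we obtain
$$\mathbb E\operatorname{tr}(O\omega O^\dagger\omega)=q^{-\ell}\sum_P|\operatorname{tr}P^\dagger\omega|^2\sum_Q\nu(Q)\chi(P,Q).$$

The inner sum always has modulus at most $1$. If $\operatorname{supp}P$ meets $J$, then $\chi(P,\cdot)$ has mean zero under every $u_R$ with $R\supseteq J$, so the inner sum has modulus at most $3\cdot2^{-|J|}$. The whole expression is thus at most $q^{-|J|}\operatorname{tr}\omega_Y^2+3\cdot2^{-|J|}\operatorname{tr}\omega^2$. By (11),
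$$\mathbb E\|\operatorname{tr}_A(O\tilde\phi\tilde\phi^\dagger)\|_1^2\le q^{2\varepsilon\ell}\Big(q^{-\min(\ell-2vT,\,|J|)}+3\cdot2^{-|J|}\Big).$$
Since $t<1/2v$, this is exponentially small in $\ell$ once $\varepsilon$ is small enough.

*The trace.* Put $M_{B+1}=I$ and $M_b=H_{k_b}M_{b+1}H_{j_b}$, so that $M_1=M$. Then
$$\tau(M_b)-\tau(M_{b+1})\,\tau(H_{k_b}H_{j_b})=\tau\big(M_{b+1}^\circ\,(H_{j_b}H_{k_b})^\circ\big).$$
The right side vanishes for $b=B$. For $b<B$, conjugating forward to the end of window $b$ puts it in the form $\tau(W^\dagger M'WM'')$. Here $W$ consists of the next $d$ layers, and $M',M''$ are traceless parts of unitaries that are independent of $W$.

By (1) and Lemma 2.2(a), its second moment is at most $\kappa^{d-1}$. Normalized traces of unitaries have modulus at most one, so
$$\mathbb E\Big|\tau(M)-\prod_b\tau(H_{k_b}H_{j_b})\Big|\le B\kappa^{(d-1)/2}.$$

Each summand in the lemma therefore has mean at most $\exp(-c''\ell^{2/3})$ for some $c''>0$. There are $(m+1)^{2B}=\exp(O(\ell^{1/3}\log\ell))$ summands, and Markov's inequality completes the proof. ∎

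**Proof of Theorem 4.3.** Fix gates and $\tilde\phi$ as in Lemma 4.2. Let $\Theta$ be the set on which
$$\max_j|\theta_j|\le1,\qquad\max_b\tau(S_b^2)\le1,\qquad\sum_b\tau(S_b^2)\le B\eta^2+1,\qquad\|(E-\hat E)\Gamma\tilde\phi\|\le\delta.$$
The variables $\tau(S_b^2)$ are independent, with mean $\eta^2$ and variance at most $2\eta^4$. Moment bounds and Lemma 2.4 give $\Pr(\theta\notin\Theta)=O(B\eta^4/\delta^2)=o(1)$.

The fidelity of two states on $A$ with purifications $\chi,\chi'$ is $\|\operatorname{tr}_A\chi\chi'^\dagger\|_1$. The local unitaries in (7) do not affect this norm. For $\theta\in\Theta$, the vector $\Gamma^\dagger E\Gamma\phi$ is within $2\delta$ of $\Gamma^\dagger\hat E\Gamma\tilde\phi$. Making this replacement for both $\theta$ and $\theta'$ changes the norm by at most $5\delta$.

The operator $\hat E$ is a combination of the $H_{\mathbf j}$ with coefficients of modulus at most one. Lemma 4.2 therefore gives
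$$F\big(\rho(\theta),\rho(\theta')\big)\le\prod_be^{-\eta^2}\big|\tau\big((I-iS_b')(I+iS_b)\big)\big|+6\delta .$$

Apply Lagrange's identity to $I+iS$ and $I+iS'$, keeping only the minors that involve the identity component. Their total is the squared norm of $(1+i\tau(S))S'^\circ-(1+i\tau(S'))S^\circ$, whose Hermitian part is $S'^\circ-S^\circ$. Hence
$$\big|\tau\big((I-iS')(I+iS)\big)\big|^2\le\big(1+\tau(S^2)\big)\big(1+\tau(S'^2)\big)-\tau\big((S^\circ-S'^\circ)^2\big).$$
When $\tau(S^2),\tau(S'^2)\le1$, the right side is at most
$$\exp\!\big(\tau(S^2)+\tau(S'^2)-\tfrac14\tau((S^\circ-S'^\circ)^2)\big).$$
Take square roots and multiply over $b$. The result follows from the third condition defining $\Theta$ and the identity $\sum_b\tau((S_b^\circ-S_b'^\circ)^2)=(\theta-\theta')^\top G(\theta-\theta')$. ∎

## References

- A. R. Brown and L. Susskind. Second law of quantum complexity. *Phys. Rev. D* 97, 086015, 2018.
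- C.-F. Chen, J. Haah, J. Haferkamp, Y. Liu, T. Metger and X. Tan. Incompressibility and spectral gaps of random circuits. arXiv:2406.07478, 2024.
- P. Colomer and A. Winter. Decoupling by local random unitaries without simultaneous smoothing, and applications to multi-user quantum information tasks. *Commun. Math. Phys.*, 2024.
- Y. Fan, N. Hunter-Jones, A. Karch and S. Mittal. Sharp transitions for subsystem complexity. Preprint, 2025.
- Y. Fan, N. Hunter-Jones, A. Karch, M. Kum and S. Mittal. Quantum complexity dynamics for disjoint subsystems. arXiv:2609.00126, 2026.
- J. Haah and D. Stanford. Growth and collapse of subsystem complexity under random unitary circuits. arXiv:2510.18805, 2025.
- J. Haferkamp, P. Faist, N. B. T. Kothakonda, J. Eisert and N. Yunger Halpern. Linear growth of quantum circuit complexity. *Nature Physics* 18, 2022.
- P. Hayden and G. Penington. Learning the alpha-bits of black holes. *JHEP*, 2019.
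- C. Jonay, D. A. Huse and A. Nahum. Coarse-grained dynamics of operator and state entanglement. arXiv:1803.00089, 2018.
- Z. Li. One gate at a time: complexity growth in random quantum circuits. arXiv:2609.17457, 2026.
- J. Martens, I. Sutskever and K. Swersky. Estimating the Hessian by back-propagating curvature. arXiv:1206.6464, 2012.
- A. Nahum, S. Vijay and J. Haah. Operator spreading in random unitary circuits. *Phys. Rev. X* 8, 021014, 2018.
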